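# One Switch Is as Hard as Any Strategy: Hints and Switching Regret under Arbitrary Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Hints about upcoming losses can reduce the regret against a fixed action far below the worst case. Bhaskara and Munagala showed that this gain extends to switching comparators in two full-information problems, but not in bandits. We determine what happens under every form of feedback. For every game with $K$ actions, arbitrary hints and arbitrary signals, we give a one-round formula for the minimax regret against $L\ge1$ switches. It is exact up to a factor $O(\log T\log KT)$ at every horizon $T$ and every level of hint error.

The formula has two general consequences. First, competing with any $N$ adaptive strategies costs at most $O(\log T\log N)$ times as much as competing with one switch. Second, every static regret bound implies a switching bound, and rates of $\sqrt T$ or more transfer with only logarithmic loss. As applications, we find the optimal switching regret for bandits with hints and classify all feedback graphs.

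## 1 Introduction

A learner that receives a prediction of the next loss can do much better than the worst case. If the predictions have total squared error $\mathcal E$, then regret of order $\sqrt{\mathcal E}$ against the best fixed action is attainable, up to logarithmic terms, with either full information or bandit feedback [18, 20]. On a ball, even hints that are weakly correlated with the losses give logarithmic regret [8, 3].

Bhaskara and Munagala [4] asked whether such gains persist when the comparator may change its action $L$ times [13]. They proved that they do for online linear optimization and for experts (see also [6]). For bandits, they found that two switches force regret $\Omega(T^{1/10})$ even when $\mathcal E=1$. They concluded that the feedback is decisive, left the true exponent open, and asked about contextual comparators. For contextual bandits, Wei, Luo and Agarwal [22] had met a similar obstacle, with rate $\sqrt{\mathcal E}\,T^{1/4}$.

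Each of these results concerns one problem. We address the question behind them:

> Given any kind of hint and any kind of feedback, what is the optimal switching regret, and by how much can it exceed the static regret?

### 1.1 Our Results

We work in partial monitoring with hints. The learner need not observe its own loss, and the error of a hint can be measured by any nonnegative function.

Our main result (Theorem 1) is that for $L\ge1$, the minimax switching regret equals, up to logarithmic factors,

$$\Gamma=\sup_{\text{priors}}\ \min_{\text{actions}}\ \frac{\text{regret}}{1/T+\text{information}/L+\text{error}/\mathcal E}.$$

Here regret, information and error all refer to a single round, and the constants do not depend on the game. The upper bound holds against adaptive adversaries, while the lower bound uses oblivious, piecewise i.i.d. ones.

The same quantity bounds the regret against any $e^L$ strategies. One switch is therefore, up to logarithms, the hardest comparator class in every game (Corollary 4). This explains why the obstacles in [4] and [22] are alike.

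Second, we bound $\Gamma$ by static regret alone (Theorem 8). For example, static regret $Cn^\beta$ at all horizons $n$, with $\beta\ge1/2$, implies switching regret $\tilde O(CL^{1-\beta}T^\beta)$ under any feedback. At $\beta=1/2$ the hidden factor includes $\sqrt{\log K}$, and we show that this is necessary (Proposition 10).

Finally, we evaluate the formula. For bandits with hints, the rate is $\min\{\sqrt{\mathcal E}(KLT)^{1/4},\sqrt{KLT}\}$, so the exponent left open in [4] is $1/4$ (Theorem 11). For feedback graphs with $\mathcal E=1$, the exponents are $0$, $1/4$, $1/3$ and $1/2$, and only full information gives $0$ (Theorem 12).

These are statements about minimax regret. The learner knows $T$, $L$ and $\mathcal E$, and we make no claim about running time. Errors are charged independently of the comparator, as in [4, Theorem 13].

**Other Related Work.** Without the error term, $\Gamma$ is a form of the information ratio [19, 16], which is closely tied to the offset decision-estimation coefficient (DEC) of the convex hull [11, 12]. Our algorithm adapts exploration by optimization [17, 16], in particular the versions of [12, 23]. The new work lies in the lower bounds.

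The closest earlier lower bounds concern static regret. Lattimore [15] showed that an information ratio determines the asymptotic regret exponent of a fixed game, with game-dependent constants and losses polynomial in $K$. Foster et al. [12] handle large action sets, but their lower bound uses a localized DEC and requires observed losses and a tail condition. Later bounds use a constrained DEC [10, 5]. We show that once one switch is allowed, the unlocalized ratio is itself a lower bound on expected regret, with none of these conditions.

Hiding an alternative in a short window is a familiar device [7, 4]. Our reduction from priors to pairs is in the spirit of two-point bounds for convex classes [9], and combining static learners of all lengths recalls [21].

## 2 Preliminaries

### 2.1 Games with hints

A *game* has a set $\mathcal X$ of $K\ge2$ actions and an arbitrary set of outcomes. An outcome $y$ determines a hint $h(y)$ and an error $c(y)\ge0$. For each action $x$, it also determines a loss $\ell(x,y)\in[0,1]$ and a signal distribution $\phi(x,y)$.

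In round $t$, the adversary picks $y_t$. The learner sees $h(y_t)$, plays $x_t$, and then sees only a signal $o_t\sim\phi(x_t,y_t)$. All distributions over outcomes and signals have finite support. We assume there is an *idle* outcome, with zero error and equal losses for all actions. It lets the adversary stop early.

In the main example, the hint is a vector $m\in[0,1]^{\mathcal X}$ and $c(y)=\max_x(\ell(x,y)-m(x))^2$. We call this *squared error*. One can also let $c$ indicate a bad hint, or take $h$ constant and $c=0$ to obtain ordinary partial monitoring.

**Switching regret.** The regret with $L$ switches is

$$\mathbb E\Big[\sum_{t=1}^T\ell(x_t,y_t)-\min_{u_1,\dots,u_T}\sum_{t=1}^T\ell(u_t,y_t)\Big],$$

where the minimum is over sequences that change at most $L$ times. Let $R_L(T,\mathcal E)$ be its minimax value against randomized oblivious adversaries with $\mathbb E\sum_tc(y_t)\le\mathcal E$, where $\mathcal E>0$. Thus $R_0$ is the static regret. Throughout, $\lambda=\log_2(2T)$.

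**Strategies.** In the game with $N$ strategies, the adversary also picks a recommendation $\pi_t\in\mathcal X$ for each strategy $\pi$, and shows it along with the hint. Regret is measured against the best strategy in hindsight. This includes contextual policies.

### 2.2 The one-round ratio

For distributions $P,Q$, let $D(P,Q)=\sum_o(\sqrt{P(o)}-\sqrt{Q(o)})^2$. The function $D$ is convex, $\sqrt D$ is a metric, and $D/2\le\mathrm{TV}\le\sqrt D$.

A *model* $M$ is a distribution over outcomes that share one hint. We extend $\ell$, $c$ and $\phi$ linearly to models, and set

$$v(M)=\min_x\ell(x,M),\qquad g_M(x)=\ell(x,M)-v(M).$$

The function $v$ is concave.

A *prior* $\mu$ is a finitely supported distribution over models that share one hint. Write $\bar M$ for its mean, $\bar g=g_{\bar M}$, $\bar c=c(\bar M)$, and $D_M(x)=D(\phi(x,M),\phi(x,\bar M))$. With $M\sim\mu$, define

$$\Delta_\mu(x)=\mathbb E\,g_M(x),\qquad I_\mu(x)=\mathbb E\,D_M(x),\qquad \psi=v(\bar M)-\mathbb E\,v(M).$$

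Then $\Delta_\mu(x)=\bar g(x)+\psi$. For a function $f$ on actions and a nonnegative measure $p$, we write $f(p)=\sum_xp(x)f(x)$.

For positive reals $T,L,\mathcal E$, let

$$\Gamma(T,L,\mathcal E)=\sup_\mu\min_{x}\frac{\Delta_\mu(x)}{1/T+I_\mu(x)/L+\bar c/\mathcal E}.\tag{1}$$

The denominator measures how quickly the adversary spends its rounds, its switches and its error. The function $\Gamma$ is nondecreasing in each argument, and $\Gamma(aT,aL,a\mathcal E)=a\,\Gamma(T,L,\mathcal E)$ for $a>0$.

## 3 Switching Regret under Arbitrary Feedback

**Theorem 1.** *In every game, for all integers $1\le L\le T$ and all $\mathcal E>0$,*

$$\frac{2^{-17}}{\lambda}\,\Gamma(T,L,\mathcal E)\ \le\ R_L(T,\mathcal E)\ \le\ 36\ln(KT)\,\Gamma(T,L,\mathcal E).$$

*The upper bound also holds against adaptive adversaries.*

**Tightness of the bound.** The condition $L\ge1$ is needed: for bandits with $\mathcal E=1$, the static regret is logarithmic [20] while $\Gamma$ grows polynomially. Theorem 8 and Proposition 10 show that $\ln(KT)$ cannot be replaced by a power of $\log T$.

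The theorem follows from the next two. The second is the main technical result of this section.

**Theorem 2.** *Let $H>0$ and $N\le e^H$. Against any adaptive adversary with expected total error at most $\mathcal E$, Algorithm 1 has expected regret at most $18\,\Gamma(T,H,\mathcal E)$ to the best of $N$ strategies.*

**Theorem 3.** *In every game, $R_1(T,\mathcal E)\ge 2^{-16}\,\Gamma(T,1,\mathcal E)/\lambda$.*

Neither bound involves $K$. Since $\Gamma(T,L,\mathcal E)=L\,\Gamma(T/L,1,\mathcal E/L)$, together they give the following.

**Corollary 4.** *Let $N\ge2$ and $L=\lceil\ln N\rceil$. In every game, the minimax regret against $N$ strategies and an adaptive adversary is at most*

$$O(\lambda)\cdot L\,R_1(\lceil T/L\rceil,\mathcal E/L)\ \le\ O(\lambda\log N)\cdot R_1(T,\mathcal E).$$

### 3.1 The algorithm and its analysis

In this subsection, $\Gamma=\Gamma(T,H,\mathcal E)$.

**Lemma 5.** *(Proved in Appendix A.) Fix a hint and a distribution $q$ on actions. There are a distribution $p$ on actions, and distributions $\hat q(\cdot\mid x,o)\ge q/2$ on the support of $q$, with the following property. For every $u$ in that support and every $y$ with that hint,*

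$$\mathbb E_{x\sim p}\,\ell(x,y)-\ell(u,y)\le\Gamma\left(\frac1T+\frac{c(y)}{\mathcal E}+\frac8H\,\mathbb E_{x\sim p,\ o\sim\phi(x,y)}\Big[1-\frac{q(u)}{\hat q(u\mid x,o)}\Big]\right).\tag{2}$$

**Algorithm 1** Exploration by optimization with hints

Set $w_1(\pi)=1/N$ for every strategy $\pi$. In each round $t$:

1. Receive the hint and the recommendations. Set $q_t(u)=\sum_{\pi:\pi_t=u}w_t(\pi)$.
2. Obtain $(p_t,\hat q_t)$ from Lemma 5. Play $x_t\sim p_t$ and observe $o_t$.
3. Set $w_{t+1}(\pi)=w_t(\pi)\,\hat q_t(\pi_t\mid x_t,o_t)/q_t(\pi_t)$.

*Proof of Theorem 2.* The weights stay positive and sum to one. Let $Z_t^\pi=w_t(\pi)/w_{t+1}(\pi)$. Let $z_t^\pi$ be its expectation given the past and the adversary's choices in round $t$.

Since $ze^{1-z}\le1$, we have $\mathbb E\prod_tZ_t^\pi e^{1-z_t^\pi}\le1$. Also $\prod_tZ_t^\pi\ge1/N$. Hence $\mathbb E\exp\sum_t(1-z_t^\pi)\le N$. Summing over $\pi$ and using Jensen's inequality gives

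$$\mathbb E\max_\pi\sum_t(1-z_t^\pi)\le2\ln N\le2H.$$

Now sum (2) over the rounds with $u=\pi_t$, maximize over $\pi$, and take expectations. The result is at most $\Gamma(1+1+16)$. ☐

### 3.2 The lower bound for one switch

**Outline.** The regret $\Delta_\mu(x)$ may come from rare models, and from different ones for different actions. A direct change of measure can lose all of it. We therefore first reduce the prior to a pair of models, using the quantity

$$J(M,M')=v\Big(\frac{M+M'}2\Big)-\frac{v(M)+v(M')}2=\frac12\min_x\big(g_M(x)+g_{M'}(x)\big).$$

Every action has regret at least $J$ in one of the two models. We then hide one of them in a window where the learner explores little.

Fix $0<\gamma<\Gamma(T,1,\mathcal E)$ and a prior $\mu$ such that, for all $x$,

$$\bar g(x)+\psi\ge\gamma\,\big(1/T+I_\mu(x)+\bar c/\mathcal E\big).$$

Some action has $\bar g(x)=0$, so $\psi\ge\gamma(1/T+\bar c/\mathcal E)$. Put $\tau=\gamma/\psi$. For every measure $p$ of total mass $|p|$, we obtain

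$$\tau\le T,\qquad \tau\bar c\le\mathcal E,\qquad I_\mu(p)\le\frac{\bar g(p)}\gamma+\frac{|p|}\tau.\tag{3}$$

In the adversaries below, unspecified rounds are idle. *Thinning* an adversary by $\theta\le1$ means running it with probability $\theta$ and idling otherwise. This multiplies both the regret and the expected error by $\theta$.

**Lemma 6.** *Suppose that $R_0(T,\mathcal E)\le\gamma/4$, and let $\nu$ be a measure on actions with $I_\mu(\nu)\le5/2$. Then there are models $M,M'$ with the hint of $\mu$, and a number $Z\ge1$, such that*

$$D_M(\nu)+D_{M'}(\nu)\le Z,\qquad \tau\big(c(M)+c(M')\big)\le Z\mathcal E,\qquad \tau J(M,M')\ge\frac{\gamma Z}{16\lambda}.$$

*Proof.* Let $\mu_j$ be the law of the average of $2^j$ independent draws from $\mu$, and let $f_j=\mathbb E_{M\sim\mu_j}v(M)$. Then $f_0=v(\bar M)-\psi$. For independent $M,M'\sim\mu_j$,

$$f_{j+1}-f_j=\mathbb E\,J(M,M').$$

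For $2^j\le T$, consider the adversary that draws $M_t\sim\mu$ and $y_t\sim M_t$ independently in the first $2^j$ rounds. The outcomes are i.i.d. from $\bar M$, so every learner has expected loss at least $2^jv(\bar M)$ in these rounds. By Jensen's inequality, the best action has expected loss at most $2^jf_j$. The static regret is thus at least $2^j(v(\bar M)-f_j)$, and the expected error is $2^j\bar c$.

If $\tau<1$, take $j=0$ and thin by $\tau$. This gives regret at least $\tau\psi=\gamma$ within the error budget, contrary to the hypothesis. So $\tau\ge1$. Taking $j=r=\lfloor\log_2\tau\rfloor$ gives

$$v(\bar M)-f_r\le\frac{\gamma}{4\cdot2^r}\le\frac\psi2.$$

Hence $f_r-f_0\ge\psi/2$. Since $r\le\lambda$, some $j<r$ has $f_{j+1}-f_j\ge\psi/(2\lambda)$.

Draw $M,M'$ independently from this $\mu_j$, and set

$$Z=1+D_M(\nu)+D_{M'}(\nu)+\tau\big(c(M)+c(M')\big)/\mathcal E.$$

Convexity gives $\mathbb E D_M(\nu)\le I_\mu(\nu)$, and $\mathbb E\,c(M)=\bar c$. Thus $\mathbb EZ\le8$, whereas $\mathbb E[\tau J]\ge\gamma/(2\lambda)$. Some realization therefore has $\tau J\ge\gamma Z/(16\lambda)$. ☐

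We will need windows of non-integer length. The adversary draws $\xi$ uniformly from $[0,1)$, and round $t$ *lies in* a real interval $W\subseteq(0,T]$ if $t-\xi\in W$. The expected number of such rounds is the length of $W$. To *play $M$ on $W$* is to draw the outcomes of these rounds independently from $M$.

For a given learner, let $p_W(x)$ be the expected number of plays of $x$ in $W$ when all outcomes are i.i.d. from $\bar M$. Playing $\bar M$ on $(0,w]$ has expected error $w\bar c$ and causes static regret at least $\bar g(p_{(0,w]})$.

**Lemma 7.** *(Proved in Appendix A.) Fix a learner and a window $W=(a,a+w]$ within its horizon. Let $M_1,M_2$ be models with the hint of $\mu$ such that $D_{M_1}(p_W)+D_{M_2}(p_W)\le1/256$. Then for some $i\in\{1,2\}$, playing $\bar M$ on $(0,a]$ and $M_i$ on $W$ causes regret at least $wJ(M_1,M_2)/4$ with one switch. If $a=0$, no switch is needed.*

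*Proof of Theorem 3.* Let a learner have worst-case regret $R$ with one switch. We may assume $R\le\gamma/4$, and then $R_0(T,\mathcal E)\le\gamma/4$ as well.

Let $\nu=p_{(0,\tau]}$. Playing $\bar M$ on $(0,\tau]$ respects the error budget, so $\bar g(\nu)\le R$. By (3), $I_\mu(\nu)\le5/4$. Take $M,M',Z$ from Lemma 6.

Cut $(0,\tau]$ into $k=\lceil256Z\rceil\le257Z$ equal windows. The measures $p_W$ sum to $\nu$, so some window has $D_M(p_W)+D_{M'}(p_W)\le1/256$. The adversary of Lemma 7 for this window has expected error at most $\mathcal E+Z\mathcal E/k\le2\mathcal E$. Thinning it by $1/2$ gives

$$R\ge\frac{\tau J(M,M')}{8k}\ge\frac{\gamma}{8\cdot257\cdot16\,\lambda}\ge\frac{2^{-16}\gamma}{\lambda}.$$

Finally, let $\gamma$ increase to $\Gamma(T,1,\mathcal E)$. ☐

*Proof of Theorem 1.* At most $(KT)^{L+1}$ action sequences have at most $L$ switches. Apply Theorem 2 to them with $H=2L\ln(KT)$, and use $\Gamma(T,H,\mathcal E)\le2\ln(KT)\,\Gamma(T,L,\mathcal E)$.

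For the lower bound, form $b=\lceil L/2\rceil$ blocks of length $\lfloor T/b\rfloor$, each with error budget $\mathcal E/b$. Once the adversaries for earlier blocks are fixed, the learner acts on the next block as a randomized learner for that block. We can therefore choose independent hard adversaries block by block. The comparator needs one switch inside each block and one between consecutive blocks, so at most $2b-1\le L$ in total. Thus

$$R_L(T,\mathcal E)\ge b\,R_1(\lfloor T/b\rfloor,\mathcal E/b).\tag{4}$$

By Theorem 3 and homogeneity, the right side is at least $2^{-16}\,\Gamma(T/2,b,\mathcal E)/\lambda\ge2^{-17}\,\Gamma(T,L,\mathcal E)/\lambda$. ☐

## 4 Switching Regret via Static Regret

We next show that static guarantees suffice to bound $\Gamma$.

**Theorem 8.** *Let $1\le H\le T$, and write $k_n=\sqrt{HT/n}$. In every game,*

$$\Gamma(T,H,\mathcal E)\ \le\ 2^{19}\lambda^2\max_{1\le n\le T/H}\ k_n\,R_0(n,\mathcal E/k_n).$$

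By Theorem 2, eighteen times the right side bounds the regret against any $e^H$ strategies. With $H=(L+1)\ln(KT)$, it bounds the switching regret. The term being maximized is the cost of $k_n$ static problems of length $n$ that share the error budget.

**Corollary 9.** *Let $1\le H\le T$. The following bounds hold against $e^H$ strategies and an adaptive adversary, under any feedback.*

1. *If $R_0(n,e)\le Cn^\beta$ for all $n\le T$ and $e>0$, where $\beta\ge1/2$, then regret $O(\lambda^2CH^{1-\beta}T^\beta)$ is attainable.*
2. *If the game has squared error and $R_0(n,e)\le\sqrt{de}+b$ for all $n\le T$ and $e>0$, then regret $O(\lambda^2)\big(\sqrt{\mathcal E}\,(dHT)^{1/4}+(b\,\mathcal EHT)^{1/3}\big)$ is attainable.*

*Proof.* Part 1 is a substitution. For part 2, playing the action with the smallest predicted loss shows that $R_0(n,e)\le2\sqrt{ne}$. Therefore

$$k_nR_0(n,\mathcal E/k_n)\le2\sqrt{k_n\mathcal E\min\{n,d\}}+\min\{2\sqrt{k_nn\mathcal E},\ k_nb\}.$$

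Now use $\min\{n,d\}\le\sqrt{nd}$, $\min\{A,B\}\le A^{2/3}B^{1/3}$, and $k_n^2n=HT$. ☐

**Tightness of the bound.** If the static regret is of order $Cn^\beta$, concatenating static instances shows that $CL^{1-\beta}T^\beta$ is necessary. For $\beta=1/2$, part 1 has an additional factor $\sqrt{\log K}$. With full information this factor can be avoided [7]. In general it cannot.

**Proposition 10.** *(Proved in Appendix B.) For every $k\ge2$, there is a game with $K=2^k+2k$ actions and $c=0$ in which $R_0(n,\mathcal E)=O(\sqrt n)$ for all $n$, with an absolute constant. In this game, $R_1(T,\mathcal E)\ge\sqrt{kT}/16$ for every multiple $T\ge10^4k^5$ of $k$.*

**Outline.** A static adversary cannot hide the pair from Lemma 6 in a late window. Instead, it dilutes both models with $\bar M$. At each level of dilution, a static learner of suitable length cannot distinguish the resulting models, which bounds their value of $J$. These bounds telescope to a bound for the undiluted pair.

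*Proof of Theorem 8.* It suffices to show that when $T$ is a power of $4$,

$$\Gamma(T,1,\mathcal E)\le2^{17}\lambda^2\max_{\rho\in\{1,\frac12,\dots,T^{-1/2}\}}\frac{R_0(\rho^2T,\rho\mathcal E)}{\rho}.\tag{5}$$

Indeed, in the general case let $T'$ be the largest power of $4$ not exceeding $T/H$, and let $\mathcal E'=\mathcal E\sqrt{T'/(HT)}$. Then $\Gamma(T,H,\mathcal E)\le4H\,\Gamma(T',1,\mathcal E')$. For $n=\rho^2T'$ we have $\rho\mathcal E'=\mathcal E/k_n$ and $H/\rho\le k_n$, so (5) gives the theorem.

To prove (5), take $\gamma,\mu,\tau$ as in Section 3.2. Let $V$ be any number larger than the maximum in (5). We show that $\gamma\le2^{17}\lambda^2V$, and may assume $V\le\gamma/(4\lambda)$.

*Choosing the pair.* For each $\rho$, fix a learner $\mathcal A_\rho$ with static regret at most $\rho V$ for horizon $\rho^2T$ and error budget $\rho\mathcal E$. Let $p_\rho$ be its measure $p_W$ for $W=(0,\rho^2\tau]$. Playing $\bar M$ on this window respects the budget, so $\bar g(p_\rho)\le\rho V$.

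Put $\nu=\sum_\rho p_\rho/\rho$. There are at most $\lambda$ values of $\rho$, so (3) gives

$$I_\mu(\nu)\le\sum_\rho\Big(\frac V\gamma+\rho\Big)\le\frac94.$$

Since $R_0(T,\mathcal E)\le V\le\gamma/4$, Lemma 6 provides $M,M',Z$.

*Diluting it.* For a model $F$, write $F_s=(1-s)\bar M+sF$. Let $s_0$ be the power of two with $1/(512Z)<s_0\le1/(256Z)$. Set $s_1=\min\{1,s_0\sqrt T\}$ and $\kappa=8V/(\tau s_0)$. We claim that for every power of two $s\in[s_0,s_1]$,

$$J(F,F')\le\kappa s\qquad\text{for distinct choices }F,F'\text{ among }\bar M,\ M_s,\ M'_s.\tag{6}$$

To see this, let $\rho=s_0/s$. By convexity and $p_\rho\le\rho\nu$,

$$D_{M_s}(p_\rho)+D_{M'_s}(p_\rho)\le s\rho Z=s_0Z\le1/256,$$

while $D_{\bar M}=0$. Playing any of the three models on $(0,\rho^2\tau]$ has expected error at most

$$\rho^2\mathcal E+\rho^2sZ\mathcal E\le2\rho\mathcal E.\tag{7}$$

Apply Lemma 7 to $\mathcal A_\rho$ with $a=0$, and thin by $1/2$. This gives $\rho^2\tau J(F,F')/8\le\rho V$, which is (6).

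*Undoing the dilution.* Define $G_F(s)=(v(F_s)-v(\bar M))/s$. It is nonincreasing in $s$, because $v$ is concave. For $F\in\{M,M'\}$ and $s$ as in (6),

$$G_F(s/2)-G_F(s)=2J(\bar M,F_s)/s\le2\kappa.$$

Summing gives $G_F(s_0)-G_F(s_1)\le\kappa\log_2T$.

If $s_1<1$, we also use $\rho=s_0/s_1=T^{-1/2}$, for which the horizon is one round. Draw that round's outcome from $F_{s_1}$, and thin by $\rho^2\tau/2\le1$. By (7), this respects the budget. Before thinning, the regret is at least

$$v(F_{s_1})-(1-s_1)v(\bar M)-s_1v(F)=s_1\big(G_F(s_1)-G_F(1)\big).$$

This quantity is therefore at most $2V/(\rho\tau)\le\kappa s_1$. In both cases, $G_F(s_0)-G_F(1)\le\kappa\lambda$.

Let $\tilde M=(M+M')/2$. For every $s\in(0,1]$,

$$J(M_s,M'_s)/s=G_{\tilde M}(s)-\tfrac12\big(G_M(s)+G_{M'}(s)\big).$$

Compare this identity at $s=1$ and $s=s_0$, using $G_{\tilde M}(1)\le G_{\tilde M}(s_0)$. We obtain

$$J(M,M')\le J(M_{s_0},M'_{s_0})/s_0+\kappa\lambda\le2\kappa\lambda.$$

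Thus $\gamma Z/(16\lambda)\le\tau J(M,M')\le2^{13}\lambda VZ$, as required. ☐

## 5 Bandits and Feedback Graphs

This section uses squared error. In a *linear bandit*, $\mathcal X\subset\mathbb R^d$, the loss is $\ell(x,y)=m(x)+\langle x,\varepsilon\rangle$ for an unknown vector $\varepsilon$, and the signal is the loss incurred. The multi-armed bandit is the case where $\mathcal X$ is a basis.

**Theorem 11.**

1. *For linear bandits, regret $36\sqrt{\mathcal E}\,(dHT)^{1/4}$ is attainable against any $e^H$ strategies.*
2. *For multi-armed bandits with $1\le L\le T/K$,*
$$R_L(T,\mathcal E)=\tilde\Theta\Big(\min\big\{\sqrt{\mathcal E}\,(KLT)^{1/4},\ \sqrt{KLT}\big\}\Big).$$
*The lower bound loses only a constant, and uses sequences whose total error never exceeds $\mathcal E$.*

**Remarks.** For any fixed number of arms, the bound $\Omega(T^{1/10})$ of [4] thus improves to $\Omega(T^{1/4})$, and not to $\Omega(\sqrt T)$. In that special case, the upper bound can also be extracted from [22] by treating switching sequences as policies. The proof below borrows their idea of exploring only nearly optimal actions. The lower bound retunes the instance of [4].

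*Proof.* If $dH>T$, following the hint gives regret at most $2\sqrt{\mathcal ET}$, which suffices for part 1. So assume $dH\le T$.

Fix a prior, an action $x_0$ with $\bar g(x_0)=0$, and let $\theta_M(x)=\ell(x,M)-\ell(x,\bar M)$. Then $\|\theta_M\|_\infty^2\le2(c(M)+\bar c)$, so $\mathbb E\|\theta_M\|_\infty^2\le4\bar c$.

By Cauchy–Schwarz, $(\mathbb E_Pf-\mathbb E_Qf)^2\le2D(P,Q)(\mathbb E_Pf^2+\mathbb E_Qf^2)$. Applying this to the observed prediction error gives

$$\theta_M(x)^2\le2D_M(x')\,(c(M)+\bar c)\quad\text{whenever playing }x'\text{ reveals the loss of }x.\tag{8}$$

For $\delta>0$, let $A=\{x:\bar g(x)\le\delta\}$. The Kiefer–Wolfowitz theorem [14] gives a distribution $\omega$ on $A$ such that $\max_{x\in A}\theta(x)^2\le d\sum_x\omega(x)\theta(x)^2$ for every linear $\theta$. Using this, (8), and $(z-\delta)^+\le z^2/(4\delta)$, we get

$$\psi=\mathbb E\max_x\big(-\bar g(x)-\theta_M(x)\big)\le\mathbb E\max_{x\in A}|\theta_M(x)|+\mathbb E(\|\theta_M\|_\infty-\delta)^+\le2\sqrt{d\,I_\mu(\omega)\,\bar c}+\frac{\bar c}\delta.$$

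Let $p$ sample from $\omega$ with probability $\rho$ and play $x_0$ otherwise. Then

$$\Delta_\mu(p)\le\rho\delta+\bar c/\delta+2\sqrt{d\,I_\mu(p)\,\bar c/\rho}.\tag{9}$$

Set $B=\sqrt{\mathcal E}(dHT)^{1/4}$, $\rho=\sqrt{dH/T}$ and $\delta=\mathcal E/B$. The three terms become $B/T$, $B\bar c/\mathcal E$, and at most $B(I_\mu(p)/H+\bar c/\mathcal E)$. By linearity in $p$, some action has ratio at most $2B$ in (1). Part 1 follows from Theorem 2.

The upper bound in part 2 follows from part 1 and the $O(\sqrt{KLT\log(KT)})$ switching regret of Exp3.S [2].

For the lower bound, first take $L=1$, $T\ge K$ and $\mathcal E\le\sqrt{KT}$. Form $k=\lfloor T/w\rfloor$ windows of length $w=\lfloor\sqrt{KT}\rfloor$, and let $\delta=\frac12\sqrt{\mathcal E}\,(KT)^{-1/4}$. The hint is $1/2$ on arm 1 and $1/2+\delta$ on the other arms. Consider the learner's behavior when this hint is always exact.

*Case 1.* The other arms receive at least $k(K-1)/2$ pulls in expectation. Since $k(K-1)\ge\sqrt{KT}/4$, the regret is at least $\delta\sqrt{KT}/8$.

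*Case 2.* Otherwise, some arm $i\ne1$ goes unpulled throughout some window with probability at least $1/2$. Lower its loss to $1/2-\delta$ in that window, and idle afterwards. The total error is $4\delta^2w\le\mathcal E$, and the probability of not pulling $i$ in the window is unchanged. The regret is at least $\delta w/2\ge\delta\sqrt{KT}/4$.

In both cases the regret is at least $\sqrt{\mathcal E}(KT)^{1/4}/16$. For larger $\mathcal E$, use only $\sqrt{KT}$ of the budget. For general $L$, concatenate blocks as in (4). ☐

In a *feedback graph*, playing an arm reveals the losses of its out-neighbors. Following [1], a graph is *observable* if each arm is revealed by some arm. It is *strongly observable* if each arm is revealed by itself or by all other arms.

**Theorem 12.** *(Proved in Appendix C.) Fix a feedback graph and $L\ge1$. As $T$ grows, $R_L(T,1)$ is as follows.*

| Graph | $R_L(T,1)$ |
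|---|---|
| Complete, with all self-loops | $O(\log T)$ |
| Any other strongly observable graph | $\tilde\Theta(T^{1/4})$ |
| Observable, but not strongly observable | $\tilde\Theta(T^{1/3})$ |
| Not observable | $\tilde\Theta(T^{1/2})$ |

For graphs, this makes the conclusion of [4] exact: a single missing edge already forces polynomial regret.

## 6 Conclusion

Once the comparator may switch, a one-round ratio determines the minimax regret of every finite-action game with hints, up to logarithms. The same ratio bounds the regret against arbitrary strategies, and static guarantees bound it in turn.

We do not know whether the factors $\log T$ in Theorem 3 and $\log^2T$ in Theorem 8 are necessary. It also remains open to describe the trade-offs for unknown $L$ and $\mathcal E$, and to treat errors that are charged only along the comparator's path.

## A Missing Proofs from Section 3

*Proof of Lemma 5.* The admissible pairs $(p,\hat q)$ form a compact set in the product topology, and each instance of (2) defines a closed subset. It therefore suffices to satisfy (2) for a finite set $\mathcal F$ of pairs $(u,y)$.

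Let $f(p,\hat q)\in\mathbb R^{\mathcal F}$ list the left sides minus the right sides. Let $S$ be the set of vectors that dominate some $f(p,\hat q)$ coordinatewise. This set is closed. It is also convex: given two pairs, mix the distributions $p$, and for each $x$ mix the distributions $\hat q(\cdot\mid x,o)$ in proportion to the mass that each pair contributes to $x$. By convexity of $1/z$, the new vector $f$ is at most the mixture of the old ones.

Suppose that $0\notin S$. Strict separation gives a random pair $(U,Y)$ in $\mathcal F$ under which $f(p,\hat q)$ has positive expectation for every $(p,\hat q)$. Let $M_u$ be the law of $Y$ given $U=u$, and let $\mu$ be the law of $M_U$. Concentrate $p$ on an action $x$ attaining the minimum in (1). Then

$$\mathbb E[\ell(x,Y)-\ell(U,Y)]\le\Delta_\mu(x)\le\Gamma\,\big(1/T+\bar c/\mathcal E+I_\mu(x)/H\big).$$

Let $r$ be the law of $U$, and let $r_o$ be its posterior given the signal $o$. Choose $\hat q(\cdot\mid x,o)=(r_o+q)/2$, and set $\hat q=q$ on pairs $(x,o)$ that do not occur. Then

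$$\mathbb E\Big[1-\frac{q(U)}{\hat q(U\mid x,o)}\,\Big|\,o\Big]=\frac12\sum_u\frac{(r_o(u)-q(u))^2}{r_o(u)+q(u)}\ge\frac12D(r_o,q).$$

Both $I_\mu(x)$ and $\mathbb E D(r_o,r)$ equal the value of $D$ between the law of $(U,o)$ and the product of its marginals. By the triangle inequality and convexity,

$$I_\mu(x)\le2\,\mathbb ED(r_o,q)+2D(r,q)\le4\,\mathbb ED(r_o,q).$$

So $f(p,\hat q)$ has nonpositive expectation, which is a contradiction. ☐

*Proof of Lemma 7.* The comparator plays an optimal action for $\bar M$ before $W$, and an optimal action for $M_i$ from then on. The regret is therefore at least $X_i=\mathbb E\sum_{t\in W}g_{M_i}(x_t)$, where the expectation is under the $i$th adversary. Write $J=J(M_1,M_2)$. It suffices to show that $X_1+X_2\ge wJ/2$.

If $w<1$, the window contains at most one round. The action in that round has the same law under both adversaries, so $X_1+X_2\ge2wJ$.

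Now let $w\ge1$, and condition on $\xi$. The window contains at least $w/2$ rounds. Let $P_i$ be the law of the actions and signals up to its end under the $i$th adversary, and let $Q$ be their law under $\bar M$. Put $S_i=\sum_{t\in W}D_{M_i}(x_t)$.

Define a hybrid law $P_i'$ as follows. In a round of $W$, the signal follows $M_i$ if the partial sum of $S_i$, including that round, is at most $1/64$. All other signals follow $\bar M$.

Along every history, the one-step values $D_t$ between $P'_i$ and $Q$ sum to at most $1/64$. So the one-step affinities $1-D_t/2$ have product at least $1-1/128$. The total affinity $\sum\sqrt{P'_iQ}$ is an average of these products, as one sees by normalizing the geometric mean of the two signal distributions at each step. Hence $D(P'_i,Q)\le1/64$ and $\mathrm{TV}(P'_i,Q)\le1/8$.

The laws $P_i$ and $P'_i$ agree on histories with $S_i\le1/64$. Therefore

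$$\mathrm{TV}(P_i,Q)=\sum(Q-P_i)^+\le\tfrac18+Q(S_i>\tfrac1{64})\le\tfrac18+64\,\mathbb E_QS_i.$$

The average of $\mathbb E_QS_i$ over $\xi$ is $D_{M_i}(p_W)$. So the average of $\mathrm{TV}(P_1,P_2)$ is at most $1/4+64/256=1/2$.

Finally, integrate $g_{M_1}+g_{M_2}\ge2J$ against $\min\{P_1,P_2\}$. This gives $X_1+X_2\ge2J\cdot\frac w2\cdot\frac12$. ☐

## B Missing Proofs from Section 4

*Proof of Proposition 10.* Let $\sigma=1/(8\sqrt k)$. Apart from an idle outcome with its own hint, the outcomes are triples $(e,z,b)\in[k]\times\{\pm1\}\times\{0,1\}$, with hint $e$. There are two types of action.

- A *global* action $u\in\{\pm1\}^k$ has loss $\frac18+\sigma u_ez+\frac b4$ and reveals $z$.
- A *local* action $(e',a)\in[k]\times\{\pm1\}$ has loss $\frac18+\sigma az$ if $e'=e$, and loss $1$ otherwise. It reveals a random sign with mean $\sigma z$.

The bit $b$ is never revealed.

*Static regret.* Fix an outcome sequence and disregard idle rounds. Call round $t$ a *majority round* if its hint occurs in more than half of rounds $1,\dots,t$. In majority rounds the learner plays a local action for the current hint. In other rounds it plays a global action.

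For each hint, the learner keeps two copies of online gradient descent on $[-1,1]$, one for each type of round. The iterate is the mean of the sign played. With unbiased gradient estimates bounded by $G$, such a copy has expected regret $O(G\sqrt{n'})$ over $n'$ rounds. Here $G=1$ in majority rounds and $G=\sigma$ in the others.

The copies with $G=\sigma$ contribute $O(\sigma\sqrt{kn})=O(\sqrt n)$ in total. At most three hints have a majority round in any range $[2^i,2^{i+1})$. So the other copies contribute $O(\sum_{i\le\log_2n}2^{i/2})=O(\sqrt n)$.

This bounds the regret against a global action, which pays $b/4$ whenever the learner does. Against a local action $(e,a)$, the learner pays at most an extra $1/4$ in each non-majority round with hint $e$. It gains at least $1/2$ in each round with another hint. The former rounds are no more numerous than the latter, as one sees at the last of them. Thus the static regret is $O(\sqrt n)$.

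*One switch.* Let $T=kn$ and $\epsilon=\sqrt{k/n}$, and draw $u\in\{\pm1\}^k$ uniformly. In the $e$th block of $n$ rounds, the hint is $e$, the bit $b$ is $0$, and the signs $z$ are i.i.d. with mean $-u_e\epsilon$. The global action $u$ minimizes the expected loss in every round.

Suppose a learner has worst-case regret $R\le k\sqrt n$. Let $N_e$ be its expected number of global plays in block $e$. Setting $b=1$ in that block and idling afterwards leaves $N_e$ unchanged. The comparator that switches from $u$ to $(e,u_e)$ then shows that $N_e\le4R$.

The relative entropy between signs with means $\alpha$ and $-\alpha$ is at most $3\alpha^2$ for $\alpha\le1/2$. Compare the histories up to the end of block $e$ under $u_e=1$ and $u_e=-1$. By the chain rule and $n\ge10^4k^4$, their relative entropy is at most

$$3n\sigma^2\epsilon^2+6N_e\epsilon^2\le\frac3{64}+\frac{24k^2}{\sqrt n}\le\frac12.$$

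By Pinsker's inequality, their total variation distance is at most $1/2$.

For every action, the regrets per round under the two values of $u_e$ sum to at least $2\sigma\epsilon$. Each block therefore contributes at least $n\sigma\epsilon/2=\sqrt n/16$. Hence $R\ge k\sqrt n/16=\sqrt{kT}/16$. ☐

## C Missing Proofs from Section 5

*Proof of Theorem 12.* By Theorem 1, it suffices to estimate $\Gamma=\Gamma(T,1,1)$. We use the notation from the proof of Theorem 11, and the bound $\psi\le\mathbb E\|\theta_M\|_\infty$.

*Upper bounds.* For any graph, $\Delta_\mu(x_0)=\psi\le2\sqrt{\bar c}\le\sqrt T(1/T+\bar c)$. So $\Gamma\le\sqrt T$.

For the complete graph, (8) gives $\Delta_\mu(x_0)\le2\sqrt{I_\mu(x_0)\bar c}$. So $\Gamma\le1$.

For an observable graph, let $p$ play a uniform arm with probability $\rho=T^{-2/3}$ and $x_0$ otherwise. By (8), $\Delta_\mu(p)\le\rho+2\sqrt{KI_\mu(p)\bar c/\rho}$. So $\Gamma\le\sqrt K\,T^{1/3}$.

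For a strongly observable graph, take $A=\{x:\bar g(x)\le\delta\}$ with $\delta=(KT)^{-1/4}$. If $|A|\ge2$, every arm of $A$ is revealed by an arm of $A$. Then (9) holds with $d=K$ and $\omega$ uniform on $A$. If $A=\{x_0\}$, then since $\mathbb E\,\theta_M(x_0)=0$,

$$\psi=\mathbb E\max_x\big(\theta_M(x_0)-\theta_M(x)-\bar g(x)\big)\le\mathbb E\,(2\|\theta_M\|_\infty-\delta)^+\le4\bar c/\delta.$$

In both cases the ratio is at most $4(KT)^{1/4}$.

*Lower bounds.* Choose arms $i\ne j$ and $k\in\{i,j\}$ such that $i$ does not reveal $k$. Let $\delta\le\sigma\le1/4$ and $\rho\le1/2$ satisfy $\rho\delta^2=1/T$. The hint is $1/2$ on $i$, $1/2+\delta$ on $j$, and $1/2+\sigma$ elsewhere.

The prior has two deterministic models. With probability $1-\rho$, the hint is exact. With probability $\rho$, the loss of $k$ moves by $2\delta$ so that $i$ and $j$ change order. Then $1/T+\bar c=5/T$.

Every arm has $\Delta_\mu\ge\rho\delta$. So an arm that does not reveal $k$ has ratio at least $1/(5\delta)$. Every arm also has $I_\mu\le4\rho$, since $D\le2\,\mathrm{TV}$. In each case below, an arm that reveals $k$ has $\Delta_\mu\ge\sigma/2$, and hence ratio at least $\sigma/(18\rho)$.

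- If some edge from $i$ to $k$ is missing, possibly a self-loop, take $\sigma=\delta=T^{-1/4}$ and $\rho=T^{-1/2}$. Then $\Gamma=\Omega(T^{1/4})$.
- If the graph is not strongly observable, some arm $k=j$ is revealed neither by itself nor by some other arm $i$. Take $\sigma=1/4$ and $\rho=\delta=T^{-1/3}$. Then $\Gamma=\Omega(T^{1/3})$.
- If no arm reveals $k=j$, take $\rho=1/2$ and $\sigma=\delta=\sqrt{2/T}$. Then $\Gamma=\Omega(\sqrt T)$. ☐
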